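# Regret of Exposure-Aware Cascading Bandits: A Correction and an Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Exposure-aware cascading bandits reward clicked items and penalize unclicked ones according to their position in a recommendation list. Mansoury, Mobasher and van Hoof state that this algorithm keeps the regret bound of the linear cascading bandit. We show that the statement is false as printed. With fixed weights, any positive penalty and any dependence on position cause linear regret on some instance. We then prove the stated bound, with the same constants and for arbitrary weights and penalties, under either of two corrections. The first keeps the algorithm and adds an explicit term to the exploration threshold. The second keeps the threshold and uses the exposure-aware scores only to order the list. For unweighted clicks neither correction changes anything, and we obtain a shorter proof of the original bound for linear cascading bandits. The proof is self-contained. In place of the self-normalized vector inequality and its Gaussian mixture, it expands one square and applies Markov's inequality.

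**Keywords:** recommender systems, contextual bandits, regret analysis

## 1 Introduction

Cascading bandits learn to recommend a list of items from the position of a user's first click [6, 15]. To spread exposure more evenly over the items, Mansoury et al. [9] train a linear cascading bandit on position-weighted rewards and penalties instead of raw clicks.

**Problem definition.** Theorem 1 of [9] asserts that this change preserves an explicit regret bound of order $\tilde O(dK\sqrt n)$, where $d$ is the number of features, $K$ the list size and $n$ the number of rounds. We ask how much of this assertion is true, and how simply the true part can be proved.

**Research gap.** The argument in [9] invokes three lemmas of Zong et al. [15]. The third says that the estimated attraction probabilities are close to the true ones. It concerns regression on raw clicks and does not apply to the weighted rewards, which have a different mean.

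That lemma also carries the main difficulty in the unweighted case. It rests on the self-normalized inequality of Abbasi-Yadkori et al. [1], which is proved by building a supermartingale for every direction in $\mathbb R^d$, integrating these against a Gaussian measure, and adding a stopping-time argument. The bias from regularization is then bounded separately. Later analyses of cascading bandits improve the dependence on $K$, but also rely on self-normalized inequalities [8, 11].

**Contributions and findings.** The theorem of [9] cannot be proved as printed, and Section 5 gives counterexamples. Section 4 proves its conclusion under each of the two corrections. The simplification is in the confidence bound: a single scalar recursion handles noise and regularization together. We need no vector concentration theorem, Gaussian integral, stopping time or maximal inequality for the upper bound.

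The ingredients have precedents. Tracking the estimation error one observation at a time is due to Dani et al. [4], and also appears in [14]. Both works finish with Freedman's inequality and an induction over confidence events. We avoid these by keeping a negative square that absorbs the noise, a device familiar from least-squares confidence sets [2, 10]. The link between online regression and self-normalized bounds is also known (see Chen et al. [3]), and we do not claim the resulting confidence bound as new. Enlarging the radius to cover biased rewards is standard for misspecified bandits [5, 7, 13]. Our last two steps are condensed forms of arguments in [6, 12, 15].

## 2 Background

Each item $i$ in a finite set $\mathcal I$ has a known feature vector $x_i\in\mathbb R^d$ with $\|x_i\|_2\le1$. Its attraction probability is $\omega(i)=x_i^\top\theta^*\in[0,1]$, where $\theta^*$ is unknown. We write $\|x\|_A=\sqrt{x^\top Ax}$.

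In round $t$, the agent displays a list $\mathcal L_t$ of $K$ distinct items. Each item $i$ attracts the user with probability $\omega(i)$, independently across items and rounds. The agent observes the position $C_t$ of the first attractive item, with $C_t=K+1$ if there is none. A position $k\le K$ is *examined* if $k\le C_t$.

Let $\mathcal L^*$ contain $K$ most attractive items. The $n$-step regret is the expected number of lost clicks:

$$
R(n)=\mathbb E\sum_{t=1}^n r_t,\qquad
r_t=\prod_{i\in\mathcal L_t}(1-\omega(i))-\prod_{i\in\mathcal L^*}(1-\omega(i))\le 1 .
$$

## 3 Exposure-Aware Cascading Bandits

Given deterministic weights $\mathcal F_{t,k}$ and a penalty $\gamma$, an examined position $k$ receives the reward

$$
y_{t,k}=\begin{cases}\mathcal F_{t,k}&\text{if }k=C_t,\\ -\gamma\mathcal F_{t,k}&\text{if }k<C_t.\end{cases}
$$

This follows Algorithm 1 of [9]. The displayed reward formula there has the indicator of $C_t<k$ in the penalty term. Read literally, it gives the case $\gamma=0$, which we also cover.

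### 3.1 Algorithm

The exposure-aware cascading bandit (EACB) starts from $M_0=I$ and $B_0=0$. In round $t$ it proceeds as follows.

1. Compute $\hat\theta_t=\sigma^{-2}M_{t-1}^{-1}B_{t-1}$ and the scores
$$U_t(i)=x_i^\top\hat\theta_t+\alpha\phi_t(i),\qquad \phi_t(i)=\|x_i\|_{M_{t-1}^{-1}}.$$
2. Display $K$ items with the largest scores, in decreasing order. Ties are broken by any fixed rule.
3. Obtain $M_t$ and $B_t$ by adding, for each examined position $k$ with feature vector $x$, the term $\sigma^{-2}xx^\top$ to $M_{t-1}$ and the term $y_{t,k}x$ to $B_{t-1}$.

The normalizations $M_0=I$ and $\|x_i\|_2\le1$ are those of [15], and are implicit in the analysis of [9]. We call the case $\mathcal F\equiv1$, $\gamma=0$ *unweighted*.

### 3.2 The stated guarantee

Define

$$
D=d\log\Big(1+\frac{nK}{d\sigma^2}\Big),\qquad
\alpha_0=\frac1\sigma\sqrt{D+2\log n}+\|\theta^*\|_2 .
$$

Theorem 1 of [9] asserts that the conditions

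$$
\sigma>0,\qquad \|\theta^*\|_2\le1,\qquad \alpha\ge\alpha_0,\qquad \gamma\le \frac1{\mathcal F_{t,k}}-1\ \text{ for all }t,k \tag{1}
$$

imply

$$
R(n)\le 2\alpha K\sqrt{\frac{nD}{\log(1+\sigma^{-2})}}+1. \tag{2}
$$

## 4 Analysis of regret upper-bound

The quantity missing from Eq. 1 is the distance between the rewards and the clicks:

$$
\rho=\Big(\sum_{t=1}^n\sum_{k=1}^K\max\{|1-\mathcal F_{t,k}|,\,|\gamma\mathcal F_{t,k}|\}^2\Big)^{1/2}.
$$

**Theorem 1.** *For any $\sigma>0$, any weights $\mathcal F_{t,k}$, any $\gamma$, and any*

$$\alpha\ge\alpha_0+\rho/\sigma,$$

*EACB satisfies Eq. 2. This remains true if the $K$ selected items are displayed in any order determined by the earlier rounds.*

The theorem has four immediate consequences.

- **Unweighted rewards.** Here $\rho=0$, and the statement of [9] holds as printed. The threshold is slightly below that of [15], which has $\log(nK)$ in place of $\log n$.
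- **Arbitrary weights with the original threshold.** Suppose that we *select* the $K$ items by their unweighted scores and *order* them by their exposure-aware scores. This needs one extra vector $B$. By the case $\rho=0$, this variant satisfies Eq. 2 for every $\alpha\ge\alpha_0$, every $\mathcal F$ and every $\gamma$.
- **Fading weights.** If $|1-\mathcal F_{t,k}|$ and $|\gamma\mathcal F_{t,k}|$ are at most $(Kt)^{-1/2}$, then $\rho^2\le1+\log n$. EACB itself then attains the rate $\tilde O(dK\sqrt n)$.
- **Constant weights.** If $\gamma=0$ and $\mathcal F\equiv\kappa\in(0,1]$, dividing the scores by $\kappa$ gives the unweighted algorithm with parameter $\alpha/\kappa$. For $\alpha\ge\alpha_0$, Eq. 2 therefore holds with $\alpha/\kappa$ in place of $\alpha$.

For all other time-independent positive weights and $\gamma\ge0$, the term $\rho$ has order $\sqrt n$, and Theorem 1 gives no sublinear bound for EACB itself. Section 5 shows that in these cases its regret at $\alpha=\alpha_0$ can indeed be linear.

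### 4.1 Proof of Theorem 1

Number the pairs $(t,k)$ as slots $s=(t-1)K+k$, and set

$$
z_s=\mathbb 1[k\le C_t]\,x_{\mathcal L_t(k)},\qquad w_s=\mathbb 1[k=C_t],\qquad \eta_s=w_s-z_s^\top\theta^* .
$$

Let $y_s=y_{t,k}$ in examined slots and $y_s=0$ otherwise. The earlier outcomes $w_1,\dots,w_{s-1}$ determine $z_s$. Given these outcomes, $\eta_s$ has mean zero, and $|\eta_s|\le1$. Define

$$
V_s=\sigma^2I+\sum_{j\le s}z_jz_j^\top,\qquad \ell_s=\log\det(\sigma^{-2}V_s).
$$

Then $V_{tK}=\sigma^2M_t$ and $\ell_0=0$. Since $\operatorname{tr}V_s\le d\sigma^2+nK$, the AM–GM inequality for the eigenvalues gives $\ell_s\le D$.

**Step 1: the error of regression on clicks.** Let

$$
\Delta_s=V_s^{-1}\sum_{j\le s}w_jz_j-\theta^*,\qquad Q_s=\|\Delta_s\|_{V_s}^2 .
$$

Thus $Q_0=\sigma^2\|\theta^*\|_2^2$ and $V_s\Delta_s=V_{s-1}\Delta_{s-1}+\eta_sz_s$. The three numbers

$$
e_s=z_s^\top\Delta_{s-1},\qquad h_s=z_s^\top V_s^{-1}z_s,\qquad v_s=(1-h_s)e_s
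$$

are determined before $w_s$ is observed. We have $\Delta_s=\Delta_{s-1}+(\eta_s-e_s)V_s^{-1}z_s$ and $1-h_s=\det V_{s-1}/\det V_s\in(0,1]$. Expanding the square gives

$$
\begin{aligned}
Q_s-Q_{s-1}&=e_s^2+2e_s(\eta_s-e_s)+h_s(\eta_s-e_s)^2\\
&=h_s\eta_s^2+(1-h_s)(2\eta_se_s-e_s^2)\\
&\overset{a}{\le}(\ell_s-\ell_{s-1})+2\eta_sv_s-v_s^2,
\end{aligned}\tag{3}
$$

where (a) uses $h_s\eta_s^2\le h_s\le-\log(1-h_s)$ and $(1-h_s)e_s^2\ge v_s^2$.

Let $Z_s=\sum_{j\le s}(\eta_jv_j-v_j^2/2)$. By convexity, $\exp(\eta v)\le\cosh v+\eta\sinh v$ for $|\eta|\le1$. Also, $\cosh v\le\exp(v^2/2)$. Conditioning one slot at a time therefore gives $\mathbb E\exp(Z_s)\le1$, and Markov's inequality gives $P(Z_s>\log n)\le1/n$. When $Z_s\le\log n$, summing Eq. 3 yields

$$
Q_s\le\sigma^2\|\theta^*\|_2^2+D+2\log n\le(\sigma\alpha_0)^2. \tag{4}
$$

**Step 2: the scores.** Fix $t$ and put $s=(t-1)K$. The event $\mathcal E_t=\{Z_s\le\log n\}$ is determined before round $t$. We have $\hat\theta_t-\theta^*=\Delta_s+V_s^{-1}\sum_{j\le s}(y_j-w_j)z_j$. On $\mathcal E_t$, every $x\in\mathbb R^d$ therefore satisfies

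$$
\begin{aligned}
|x^\top(\hat\theta_t-\theta^*)|
&\overset{a}{\le}\sqrt{Q_s}\,\|x\|_{V_s^{-1}}+\rho\Big(\sum_{j\le s}(z_j^\top V_s^{-1}x)^2\Big)^{1/2}\\
&\overset{b}{\le}(\sigma\alpha_0+\rho)\|x\|_{V_s^{-1}}\le\alpha\|x\|_{M_{t-1}^{-1}},
\end{aligned}
$$

where (a) is Cauchy–Schwarz with $\sum_j(y_j-w_j)^2\le\rho^2$; and (b) uses Eq. 4 and $\sum_{j\le s}z_jz_j^\top\preceq V_s$. Hence, on $\mathcal E_t$, the clipped scores $H(i)=\min\{1,U_t(i)\}$ satisfy

$$
\omega(i)\le H(i)\le\omega(i)+2\alpha\phi_t(i)\qquad\text{for all }i\in\mathcal I. \tag{5}
$$

**Step 3: one round.** Write $\omega_k,H_k,\phi_k$ for the values of $\omega,H,\phi_t$ at $\mathcal L_t(k)$. Let $g_t$ be the largest $\phi_k$ over the examined positions, and let $\mathbb E_t$ denote expectation given the earlier rounds. On $\mathcal E_t$,

$$
\begin{aligned}
r_t&\overset{a}{\le}\prod_{k=1}^K(1-\omega_k)-\prod_{k=1}^K(1-H_k)\\
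&\overset{b}{=}\sum_{k=1}^K\Big[\prod_{j<k}(1-\omega_j)\Big](H_k-\omega_k)\Big[\prod_{j>k}(1-H_j)\Big]\\
&\overset{c}{\le}2\alpha\,\mathbb E_t\sum_{k=1}^K\mathbb 1[k\le C_t]\,\phi_k\le2\alpha K\,\mathbb E_t\,g_t,
\end{aligned}
$$

where (a) holds because $\omega\le H\le1$ and $\mathcal L_t$ carries the $K$ largest values of $H$; (b) is a telescoping sum; and (c) follows from Eq. 5, since the first bracket is the probability of examining position $k$ and the second lies in $[0,1]$. Each $\mathcal E_t$ fails with probability at most $1/n$, and $r_t\le1$. Thus

$$
R(n)\le2\alpha K\,\mathbb E\sum_{t=1}^ng_t+1. \tag{6}
$$

**Step 4: all rounds.** If $x$ is the feature vector attaining $g_t$, then $M_t\succeq M_{t-1}+\sigma^{-2}xx^\top$. Taking determinants,

$$
\ell_{tK}-\ell_{(t-1)K}\ge\log(1+\sigma^{-2}g_t^2)\overset{a}{\ge} g_t^2\log(1+\sigma^{-2}),
$$

where (a) follows from concavity, because $M_{t-1}\succeq I$ implies $g_t\le1$. Summing over $t$ and applying Cauchy–Schwarz gives

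$$
\sum_{t=1}^ng_t\le\Big(n\sum_{t=1}^ng_t^2\Big)^{1/2}\le\sqrt{\frac{nD}{\log(1+\sigma^{-2})}} .
$$

Substituting this into Eq. 6 proves Eq. 2. ∎

## 5 Counterexamples

This section shows that a correction is necessary. The proof above does not depend on it. We ask whether the printed statement survives (**RQ1**) a positive penalty, (**RQ2**) position-dependent weights, or (**RQ3**) a different definition of regret.

Throughout, $\sigma$, $\gamma$ and the weights $\mathcal F_{t,k}=\mathcal F_k>0$ are fixed. We write $\mathcal F_{\min}$ and $\mathcal F_{\max}$ for the extreme weights. At $\alpha=\alpha_0$, the right side of Eq. 2 is $O(\sqrt n\log n)$, so linear regret contradicts it.

### 5.1 (RQ1) The effect of the penalty

**Proposition 1.** *Let $\gamma>0$ and $0<p<\gamma/(1+\gamma)$, and put $\mu=\mathcal F_{\min}(\gamma-(1+\gamma)p)>0$. There is an instance with $d=1$, $\theta^*=p$ and $K+1$ items on which, for every $\alpha\ge0$, EACB has*

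$$
R(n)\ge pn-\frac p\mu\Big(\alpha\sigma\sqrt{\sigma^2+n}+\gamma\mathcal F_{\max}\Big).
$$

*Proof.* Give one item $a$ the feature $1$, and the other $K$ items the feature $0$. The latter always have score $0$ and are never clicked. If $N$ is the number of rounds displaying $a$, then $R(n)=p(n-\mathbb EN)$.

Item $a$ is displayed only when $U_t(a)\ge0$, which requires $B_{t-1}\ge-\alpha\sigma\sqrt{\sigma^2+n}$. Only these rounds change $B$, and each lowers it by at most $\gamma\mathcal F_{\max}$. Hence

$$B_n\ge-\alpha\sigma\sqrt{\sigma^2+n}-\gamma\mathcal F_{\max}.$$

Whenever $a$ is displayed at position $k$, it is examined, and the conditional mean of the change in $B$ is $\mathcal F_k(p-\gamma(1-p))\le-\mu$. So $\mathbb EB_n\le-\mu\,\mathbb EN$. The two inequalities give the required bound on $\mathbb EN$. ∎

For example, take $K=\sigma=\gamma=1$, $\mathcal F_1=1/2$, $p=1/4$, $n=10^6$ and $\alpha=7$. Then $\alpha_0<6.7$, so Eq. 1 holds. The regret exceeds $242{,}000$, while the right side of Eq. 2 is below $63{,}000$.

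### 5.2 (RQ2) The effect of position weights

**Proposition 2.** *Let $\gamma=0$, and suppose that $\mathcal F_1,\dots,\mathcal F_K$ are not all equal. There is an instance with $d=2$, $\|\theta^*\|_2\le1$ and $K+1$ items on which EACB has $\liminf_nR(n)/n>0$ whenever $0\le\alpha=o(\sqrt n)$.*

*Proof.* The polynomial $\sum_{k<K}(\mathcal F_k-\mathcal F_K)(1-p)^{k-1}$ is not identically zero. We can therefore choose $p\in(0,1/2)$ with

$$
\bar{\mathcal F}:=\frac{\sum_{k<K}\mathcal F_k(1-p)^{k-1}}{\sum_{k<K}(1-p)^{k-1}}\ne\mathcal F_K .
$$

Choose $q\in(0,1/4)$ with $\mathcal F_{\max}q<\mathcal F_{\min}p$, and set

$$
\theta^*=(p,\,2q),\qquad \theta^\circ=(\bar{\mathcal F}p,\,2\mathcal F_Kq).
$$

Take $K-1$ copies of an item $a$ with $x_a=(1,0)$, and one item $b$ with $x_b=(0,1/2)$. Since $\theta^*$ and $\theta^\circ$ are linearly independent, a small perturbation of $x_b$ gives a last item $c$ with $\|x_c\|_2\le1$ and

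$$
0<x_c^\top\theta^*<x_b^\top\theta^*,\qquad x_c^\top\theta^\circ>x_b^\top\theta^\circ. \tag{7}
$$

Item $c$ is the unique worst item, so every list containing it has regret at least a fixed positive constant. Let $N$ count the rounds that display $c$. It suffices to derive a contradiction from $\mathbb EN=o(n)$ along a sequence of horizons. Below, $o_P$ refers to convergence in probability along this sequence.

Let $\bar V(\mathcal L)$ and $\bar B(\mathcal L)$ be the expected increments of $\sigma^2M_t$ and $B_t$ when $\mathcal L$ is displayed. The increments are bounded. Apply Kolmogorov's inequality $P(\max_{t\le n}|S_t|\ge u)\le\mathbb ES_n^2/u^2$ to each entry $S_t$ of the centered sums, which is a martingale. Uniformly in $t\le n$, this gives

$$
\sigma^2M_t=\sum_{\tau\le t}\bar V(\mathcal L_\tau)+o_P(n),\qquad
B_t=\sum_{\tau\le t}\bar B(\mathcal L_\tau)+o_P(n). \tag{8}
$$

Eq. 8 remains valid if $o_P(n)$ of the lists in the sums are changed. First, replace those containing $c$ by lists without $c$.

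For a list without $c$, the matrix $\bar V(\mathcal L)$ is diagonal. Its diagonal entries are bounded away from zero, since every position is examined with probability at least $2^{-K}$. Moreover,

$$\bar B(\mathcal L)_j/\bar V(\mathcal L)_{jj}\in[\mathcal F_{\min}\theta^*_j,\ \mathcal F_{\max}\theta^*_j],\qquad j=1,2.$$

Fix $\varepsilon>0$. Uniformly over $\varepsilon n\le t\le n$, Eq. 8 and $\alpha=o(\sqrt n)$ now give $\alpha\phi_t(i)=o_P(1)$ for all $i$, and

$$
U_t(a)\ge\mathcal F_{\min}p-o_P(1),\qquad U_t(b)\le\mathcal F_{\max}q+o_P(1).
$$

With probability tending to one, the copies of $a$ thus outrank $b$ in all these rounds. As $\varepsilon$ is arbitrary, all but $o_P(n)$ of the displayed lists have the form $(a,\dots,a,b)$.

For this list, $\bar V^{-1}\bar B=\theta^\circ$. A second use of Eq. 8 gives $\hat\theta_t=\theta^\circ+o_P(1)$ uniformly over $n/2\le t\le n$. By Eq. 7, with probability tending to one, $U_t(c)>U_t(b)$ in all these rounds. Only one item is omitted from each list, so $c$ is displayed in all of them. Hence $\mathbb EN\ge(1/2-o(1))n$, a contradiction. ∎

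Proposition 2 covers the weights $0.9^{k-1}$ and $0.05k$ with $\gamma=0$ and $K\in\{5,10\}$. These are used in [9] and satisfy the last condition of Eq. 1.

Together with Theorem 1, the propositions settle the rate for fixed positive weights and $\gamma\ge0$ under Eq. 1. *At $\alpha=\alpha_0$, EACB has sublinear regret on every instance if and only if $\gamma=0$ and the weights equal a constant $\kappa$.*

Even then, the bound must depend on $\kappa$. Take $K=1$, two items with features $(1,0)$ and $(0,1)$, and $\theta^*=(1,0)$. For fixed $n$ and $\alpha>0$, and small enough $\kappa$, an item displayed less often than the other always has the larger score. Then $R(n)\ge\lfloor n/2\rfloor$.

### 5.3 (RQ3) The effect of the regret definition

The proof in [9] evaluates lists by the weighted objective

$$
f(\mathcal L)=1-\prod_{k=1}^K\Big(1+\gamma\mathcal F_k-(1+\gamma)\mathcal F_k\,\omega(\mathcal L(k))\Big).
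$$

Measuring regret against the maximum of $f$ does not rescue the statement. In the instances of Propositions 1 and 2, all attraction probabilities are below $1$. Under Eq. 1 every factor is then positive, so $f$ strictly increases when an item is replaced by a more attractive one. Each list charged with regret in those proofs admits such a replacement. As there are finitely many lists, the regret with respect to $f$ is also linear.

## 6 Conclusion and Future Work

The regret guarantee stated for exposure-aware cascading bandits fails because weighted rewards bias the regression. The same bound holds once the exploration parameter covers this bias, or once the weights only order the list. Both facts, and the unweighted theorem, follow from one elementary argument built on Eq. 3. Our counterexamples are constructed instances and do not contradict the experiments of [9]. It remains to be measured how much of the reported gain in exposure fairness is kept by fading weights or by the ordering variant.
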